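# Node-Private Graph Statistics from Nested Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasiviswanathan, Nissim, Raskhodnikova and Smith showed that the edge count, the counts of three-node subgraphs and the degree distribution can be released accurately under node differential privacy, provided the degrees satisfy a mild tail bound. We derive all three results from one elementary lemma. The lemma attaches to each graph a shrinking sequence of balls around the value of the statistic, such that each ball lies inside the preceding ball of every neighboring graph. The exponential mechanism then releases the statistic with pure privacy, in linear time plus one evaluation of the statistic. The proof uses no flows, linear programs, greedy projections or smooth sensitivity. We also show that one clause of the published subgraph theorem is false as printed for 2-stars, and we prove a corrected version.

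## 1 Introduction

An algorithm on a social network is *node differentially private* if its output distribution barely changes when all the relationships of one person are altered. This is hard to reconcile with accuracy on sparse graphs, where one person can account for a large share of the edges.

Kasiviswanathan, Nissim, Raskhodnikova and Smith [1], henceforth KNRS, showed that privacy on all graphs is compatible with accuracy on graphs satisfying a tail bound called $\alpha$-decay. Their main result has three parts, each with its own method. Edge counts (their Theorem 4.1) use maximum flows. Subgraph counts (Theorem 5.2) use a linear program. Degree distributions (Theorem 6.1 and Corollary 6.2) use the smooth sensitivity of *naive truncation*, which deletes all nodes of degree above a cutoff.

We give one proof for all three parts. It also starts from naive truncation. At a fixed cutoff this operation is unstable, because rewiring one node can push every other node over the cutoff. However, rewiring changes the other degrees by at most one. So, apart from the rewired node, whatever survives cutoff $t$ in one graph survives cutoff $t+1$ in its neighbor. We therefore compare neighboring graphs at *different* cutoffs. The surviving sets are then nested, and their distance is essentially the difference of their sizes.

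We center a ball at the value of the statistic on each truncated graph, and include the number of surviving nodes in its radius. The balls of neighboring graphs then interlace (Lemma 3.1), which is all that the exponential mechanism needs. The resulting error is governed by the maximum degree of the input, which the algorithm need not be told. Since $\alpha$-decay bounds the maximum degree, the results of KNRS follow by substitution (Theorems 4.1, 4.2 and 5.1, and Corollary 5.1).

One clause needs correcting. For $\alpha=2$, Theorem 5.2 of KNRS appears to omit a factor of the average degree. We prove that clause as printed for triangles. For 2-stars we refute it, and prove it with the factor restored.

### 1.1 Related Work

Node-private algorithms for sparse graphs originate with KNRS, Blocki *et al.* [2], and Chen and Zhou [3]. Raskhodnikova and Smith [4] improved the accuracy for degree distributions by convex programming. Day *et al.* [5] gave a greedy projection, which is the simplest earlier method we know for edge counts and degree distributions. For counting queries, error that adapts to the input was obtained in [3, 6, 7]. Our contribution is the proof, and we do not claim new error rates for these statistics. In particular, the exponents in Corollary 5.1 are those of [4].

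Our sampling step is the exponential mechanism of McSherry and Talwar [8]. Scoring an output by its depth in a nested family of sets is a known device. It underlies ladder functions [9], the approximate inverse sensitivity mechanism [10], the shifted inverse mechanism [7] and the piecewise Laplace mechanism [11]. Drawing a radius and then a uniform point of a ball is as in Hardt and Talwar [12]. Thus Lemma 3.2 is standard. What we believe is new is the family of balls in Definition 3.1.

*Recent Work.* The closest results are generic reductions to bounded-degree graphs. Jain *et al.* [13] show that greedy projections are stable when few nodes have high degree, and test this condition privately. Hu *et al.* [14] consider clipping at the $k$-th largest degree, and select a cutoff privately by linear programming. Our cutoffs likewise leave few nodes above them. Aden-Ali *et al.* [15] construct a randomized projection that is stable on all graphs. These three reductions give $(\epsilon,\delta)$-privacy, whereas the results reproved here have $\delta=0$. Appendix A compares the proofs.

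*Organization.* Section 2 fixes definitions. Section 3 contains the main argument. Section 4 applies it to counts and Section 5 to the degree distribution.

## 2 Preliminaries

*Notation.* Input graphs are simple and have node set $[n]$, where $n\ge4$ is public, as in [1]. For a graph $G$, let $m$ be the number of edges, $\bar d=2m/n$ the average degree, and $d_1\ge\dots\ge d_n$ the sorted degrees. Let $p_G(j)$ be the fraction of nodes of degree $j$, and $P_G(x)$ the fraction of degree at least $x$. We write $G[U]$ for the subgraph induced by $U$. Norms and (closed) balls are in $\ell_1$.

We assume $0<\epsilon\le1$. For a larger constant $\epsilon$, run the algorithms with $\epsilon=1$. Hidden constants may depend on $\alpha$. Running times count operations on real numbers and draws from standard one-dimensional distributions.

### 2.1 Node Privacy

Graphs $G,G'$ on $[n]$ are *neighbors* if $G-w=G'-w$ for some node $w$. In particular, each graph is its own neighbor. Inserting or removing a node is the case where $w$ is isolated in one of the two graphs.

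**Definition 2.1 (Node Privacy [16, 1]).** *An algorithm $\mathcal A$ is $\epsilon$-node-private if $\Pr[\mathcal A(G)\in S]\le e^\epsilon\Pr[\mathcal A(G')\in S]$ for all neighbors $G,G'$ and all events $S$.*

We use two textbook facts [16, 17].

- Running two $(\epsilon/2)$-node-private algorithms, possibly adaptively, and post-processing their outputs is $\epsilon$-node-private.
- If a real statistic differs by at most $\Delta$ between neighbors, then adding Laplace noise $\mathrm{Lap}(\Delta/\epsilon)$ to it is $\epsilon$-node-private. The noise satisfies $\Pr[|\mathrm{Lap}(\lambda)|>\lambda x]=e^{-x}$ for $x\ge0$.

### 2.2 Sensitivity under a Degree Bound

A *statistic* $f$ maps graphs with node set contained in $[n]$ to $\mathbb R^p$, and maps the graph with no nodes to $0$. A graph is *$t$-bounded* if all its degrees are at most $t$.

**Definition 2.2 (Deletion Bound).** *A nondecreasing function $\Lambda:\mathbb Z_{\ge0}\to[1,\infty)$ is a deletion bound for $f$ if $\|f(F)-f(F-v)\|\le\Lambda(t)$ for every $t$-bounded graph $F$ and every node $v$ of $F$.*

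Deleting $j$ nodes from a $t$-bounded graph therefore moves $f$ by at most $j\Lambda(t)$.

### 2.3 The Decay Assumption

**Assumption 2.1 ($\alpha$-decay [1]).** *Fix $\alpha>1$. A graph $G$ satisfies $\alpha$-decay if $P_G(t\bar d)\le t^{-\alpha}$ for all real $t>1$.*

Throughout, let $M=\bar d\,n^{1/\alpha}$.

**Lemma 2.1.** *If $G$ satisfies $\alpha$-decay, then $P_G(x)\le(\bar d/x)^\alpha$ for all $x>0$. Moreover, $1\le d_1\le M$ and $\bar d=\Omega(1)$.*

*Proof.* Since $P_G(0)=1$, decay forces $\bar d>0$, and so $d_1\ge1$. The tail bound is the assumption when $x>\bar d$, and is trivial otherwise. At $x=d_1$ it gives $1/n\le(\bar d/d_1)^\alpha$, that is, $d_1\le M$. Finally, $\bar d=\sum_{j\ge1}P_G(j)\le\bar d^\alpha\sum_{j\ge1}j^{-\alpha}$, which bounds $\bar d$ from below. ∎

KNRS remark that decay is needed only for $t$ above a constant $t_0\ge1$. The same is true here: the lemma then holds with $t_0\bar d$ in place of $\bar d$ in the upper bounds, and only constants change.

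## 3 Generic Release via Nested Balls

Fix a statistic $f$ with values in $\mathbb R^p$ and a deletion bound $\Lambda$. Set

$$R=4n\Lambda(3n),\qquad K=\left\lceil\frac{4p\ln R}{\epsilon}\right\rceil .$$

These numbers do not depend on the input graph. The case $K>n$ will be trivial, so assume for now that $K\le n$.

### 3.1 The Balls

**Definition 3.1 (Truncation Balls).** *For a graph $G$ and $k\in[K]$, let*

$$t_k=d_k+2(K-k),\qquad U_k=\{v:\deg_G(v)\le t_k\},\qquad h_k=n-|U_k| .$$

*Let $B_k(G)$ be the ball with center $f(G[U_k])$ and radius*

$$r_k=(3K-2k-h_k)\,\Lambda(t_k).$$

*Let $B_0(G)=B_0$ be the ball with center $0$ and radius $r_0=R$.*

At most $k-1$ nodes have degree greater than $d_k$, so $h_k\le k-1$. Hence every radius is at least $1$, and $B_1(G)$ is centered at $f(G)$.

**Lemma 3.1 (Interlacing).** *If $G,G'$ are neighbors and $0\le k<K$, then $B_{k+1}(G')\subseteq B_k(G)$.*

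*Proof.* The ball $B_1(G')$ has a center of norm at most $n\Lambda(3n)$ and radius at most $3n\Lambda(3n)$. This settles $k=0$.

Let $k\ge1$ and $G-w=G'-w$. Write $t,U,h$ for the quantities of $G$ at index $k$, and $t',U',h'$ for those of $G'$ at index $k+1$. The degree of each node other than $w$ differs by at most one between the two graphs. Among the $k+1$ nodes of highest degree in $G'$, at least $k$ are different from $w$. Hence $d_k(G)\ge d_{k+1}(G')-1$, which says that $t\ge t'+1$. It follows that $W=U'\setminus\{w\}$ is contained in $U$.

The graph $G[W]=G'[W]$ arises from $G'[U']$ by deleting at most one node, and from $G[U]$ by deleting at most $h'-h+1$ nodes. Both $G'[U']$ and $G[U]$ are $t$-bounded. So the distance between the two centers, plus the radius of $B_{k+1}(G')$, is at most

$$(h'-h+2)\Lambda(t)+(3K-2k-2-h')\Lambda(t)=(3K-2k-h)\Lambda(t).$$

This is the radius of $B_k(G)$. ∎

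### 3.2 Algorithm for Releasing a Statistic

Taking $G'=G$ shows that $B_0\supseteq B_1(G)\supseteq\dots\supseteq B_K(G)$. Define the *depth* of a point $y\in B_0$ by $s_G(y)=\max\{k:y\in B_k(G)\}$.

> **Algorithm 1** ($\epsilon$-node-private release of $f(G)$)
>
> Input: parameters $\epsilon,n$, a statistic $f$ with deletion bound $\Lambda$, and a graph $G$.
>
> 1. If $K>n$, **return** $0$.
> 2. Otherwise **return** a point $y\in B_0$ drawn with density proportional to $e^{\epsilon s_G(y)/2}$.

**Lemma 3.2.** *Let $B_0\subseteq\mathbb R^p$ be a fixed ball of radius $R>1$, and let $K\ge(4p\ln R)/\epsilon$. Suppose each graph $G$ is assigned balls $B_1(G),\dots,B_K(G)$ of radius at least $1$ that satisfy the conclusion of Lemma 3.1. Then Step 2 is $\epsilon$-node-private, and its output lies in $B_1(G)$ with probability at least $1-1/R$.*

*Proof.* Interlacing gives $|s_G(y)-s_{G'}(y)|\le1$ for neighbors $G,G'$. The unnormalized densities are thus within a factor $e^{\epsilon/2}$ of each other, and so are their integrals. This proves privacy. The depth is $0$ outside $B_1(G)$ and $K$ on $B_K(G)$, so

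$$\Pr[y\notin B_1(G)]\le\frac{\operatorname{vol}B_0}{e^{\epsilon K/2}\operatorname{vol}B_K(G)}\le R^pe^{-\epsilon K/2}\le\frac1R .\qquad∎$$

**Theorem 3.1 (Releasing Any Statistic).** *Algorithm 1 is $\epsilon$-node-private. For every graph $G$, with probability at least $1-1/n$, its output $y$ satisfies*

$$\|y-f(G)\|\le 3K\,\Lambda(d_1+2K).$$

*It takes time $O(n+m+p)$ plus one evaluation of $f$, counting an evaluation of $\Lambda$ as one step.*

*Proof.* If $K>n$, the output is constant and the error is $\|f(G)\|\le n\Lambda(d_1)$. Otherwise Lemmas 3.1 and 3.2 apply, and $B_1(G)$ has center $f(G)$ and radius at most $3K\Lambda(d_1+2K)$.

For the running time, put $a_0=1$ and $a_k=e^{\epsilon k/2}-e^{\epsilon(k-1)/2}$ for $k\in[K]$. Then $e^{\epsilon s_G(y)/2}=\sum_{k=0}^K a_k\mathbf 1[y\in B_k(G)]$. So it suffices to draw $k$ with probability proportional to $a_kr_k^p$ and return a uniform point of $B_k(G)$. A counting sort of the degrees gives all the radii, and only the chosen center is needed. A uniform point of the unit ball is $(\pm E_1,\dots,\pm E_p)/(E_1+\dots+E_{p+1})$, with independent uniform signs and standard exponential variables $E_i$. ∎

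## 4 Releasing Counts of Edges and Small Subgraphs

In this section $\epsilon$ is a constant. Let $H$ be a fixed connected graph on $c\ge2$ nodes, and let $f_H$ count its copies, not necessarily induced. The edge count is the case $c=2$.

A node $v$ of a $t$-bounded graph lies in at most $ct^{c-1}$ copies of $H$: choose the node of $H$ that maps to $v$, and embed the rest along a spanning tree. So $\Lambda(t)=ct^{c-1}+1$ is a deletion bound, and $K=O(\ln n)$.

### 4.1 Algorithm and Guarantees

The theorems of KNRS also cover graphs that have a very large count but no decay. The Laplace mechanism handles these, as it does in [1].

> **Algorithm 2** ($\epsilon$-node-private release of $f_H(G)$)
>
> Input: parameters $\epsilon,n$, a template $H$, and a graph $G$.
>
> 1. Let $y$ be the output of Algorithm 1 for $f_H$, with parameter $\epsilon/2$.
> 2. Let $z=f_H(G)+\mathrm{Lap}(\lambda)$, where $\lambda=2\Lambda(n)/\epsilon$.
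> 3. **Return** the point of $I=[z-\lambda\ln\ln n,\ z+\lambda\ln\ln n]$ nearest to $y$.

**Lemma 4.1.** *Algorithm 2 is $\epsilon$-node-private and runs in polynomial time. With probability at least $1-2/\ln n$, its error is both*

$$O\!\left(n^{c-1}\ln\ln n\right)\qquad\text{and}\qquad O\!\left(d_1^{\,c-1}\ln n+\ln^c n\right).$$

*Proof.* If $G-w=G'-w$, then both counts lie between $f_H(G-w)$ and $f_H(G-w)+\Lambda(n)$. So Step 2 is $(\epsilon/2)$-node-private, and privacy follows by composition. Except with probability $1/\ln n+1/n$, we have $f_H(G)\in I$ and $y$ obeys the bound of Theorem 3.1. The error is then at most the length of $I$, and also at most $|y-f_H(G)|$. ∎

**Theorem 4.1 (Edge Counts).** *There is a polynomial-time $\epsilon$-node-private algorithm that, with probability at least $1-2/\ln n$, returns a $(1\pm o(1))$-approximation to $m$ in each of the following cases:*

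1. *$m\ge(5n\ln n)/\epsilon$.*
2. *$G$ satisfies $\alpha$-decay for a constant $\alpha>1$.*

*Proof.* Apply Lemma 4.1 with $c=2$. In Case 1, the first bound is $o(m)$. In Case 2, Lemma 2.1 gives $d_1\le2m\,n^{1/\alpha-1}$ and $m=\Omega(n)$, so the second bound is $o(m)$. ∎

This is Theorem 4.1 of KNRS, without the lower bound on $m$ that they impose in Case 2.

**Theorem 4.2 (Three-Node Subgraph Counts).** *Fix $\alpha>1$, and let $H$ be the triangle or the 2-star. There is a polynomial-time $\epsilon$-node-private algorithm that, with probability at least $1-2/\ln n$, returns a $(1\pm o(1))$-approximation to $f_H(G)$ in each of the following cases:*

1. *$f_H(G)\ge(13n^2\ln n)/\epsilon$.*
2. *$G$ satisfies $\alpha$-decay and one of the following holds:*
   - *(a) $\alpha>2$ and $f_H(G)=\omega(\bar d^2n^{2/\alpha}\ln n)$;*
   - *(b) $\alpha=2$, $H$ is the triangle, and $f_H(G)=\omega(\bar d\,n\ln^2n)$;*
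   - *(b′) $\alpha=2$, $H$ is the 2-star, and $f_H(G)=\omega(\bar d^2n\ln n)$;*
   - *(c) $\alpha<2$ and $f_H(G)=\omega(\bar d^\alpha n^{3-\alpha}\ln n)$.*

*Proof.* Apply Lemma 4.1 with $c=3$. The first bound gives Case 1. The second bound is $O(d_1^2\ln n+\ln^3n)$, and in Case 2 its last term is negligible because $\bar d=\Omega(1)$. For (a) and (b′), use $d_1^2\le M^2=\bar d^2n^{2/\alpha}$. For (c), use $d_1^2\le M^\alpha n^{2-\alpha}=\bar d^\alpha n^{3-\alpha}$. Clause (b) is proved in Section 4.2. ∎

KNRS allow $\bar d$ in these conditions to be an upper bound on the average degree, which only makes the hypotheses stronger.

### 4.2 The Boundary Case $\alpha=2$

Theorem 5.2 of KNRS differs from Theorem 4.2 in one respect: it states condition (b) for the 2-star as well. This is presumably a misprint, since their Lemma 5.4 has an error term $\bar d^2n\ln n$. No algorithm achieves the printed guarantee.

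**Proposition 4.1.** *Let $H$ be the 2-star. No $\epsilon$-node-private algorithm returns a $(1\pm o(1))$-approximation to $f_H(G)$ with probability $1-o(1)$ whenever $G$ satisfies 2-decay and $f_H(G)=\omega(\bar d\,n\ln^2n)$.*

*Proof.* Let $n=q^2$, and let $G$ consist of $q$ disjoint $q$-cliques. It is regular, so it satisfies 2-decay. Form a neighbor $G'$ by joining one node $w$ to all the others. Then $\bar d(G')=q+1-2/q\ge q$, and all nodes except $w$ have degree at most $q$. Thus $P_{G'}(t\,\bar d(G'))$ is at most $1/q^2$ for $1<t\le q$, and is $0$ for $t>q$. So $G'$ also satisfies 2-decay.

Both graphs have $\bar d\,n\ln^2n=o(n^2)$. Since $f_H=\sum_v\binom{\deg v}{2}$, we have $f_H(G)\sim n^2/2$ and $f_H(G')\sim n^2$. An accurate output would exceed $3n^2/4$ with probability $o(1)$ on $G$ and $1-o(1)$ on $G'$, which contradicts privacy. ∎

For triangles the printed condition is correct, and no truncation is needed.

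*Proof of Theorem 4.2(b).* When $\alpha=2$ and $H$ is the triangle, run Step 1 of Algorithm 2 with different balls. Take $R=3n^3$ and $K=\lceil(8\ln R)/\epsilon\rceil$, so that $K\le n$ for large $n$. For $k\in[K]$, give $B_k(G)$ center $f_H(G)$ and radius $j(m+jn)$, where $j=K+1-k$. These balls lie in $B_0=[-R,R]$.

Suppose $G-w=G'-w$. In either graph, each triangle through $w$ is determined by an edge of $G-w$, so $|f_H(G)-f_H(G')|\le m$. Also, $G'$ has $m'\le m+n$ edges. The balls interlace because

$$m+(j-1)\bigl(m'+(j-1)n\bigr)\le j(m+jn).$$

By Lemma 3.2 with parameter $\epsilon/2$, Lemma 4.1 now holds with its second bound replaced by $K(m+Kn)$. Under decay this is $O(\bar d\,n\ln^2n)$, which proves (b). The first bound, and hence Case 1, is unaffected. ∎

## 5 Releasing the Degree Distribution

Here we keep track of the dependence on $\epsilon$. For an integer $D\ge1$, let $f_D(F)\in\mathbb R^D$ list the numbers of nodes of $F$ with degrees $0,\dots,D-1$. Deleting a node from a $t$-bounded graph removes that node and changes the degrees of at most $t$ others. So $\Lambda(t)=2t+1$ is a deletion bound, and $K=O(D\ln n/\epsilon)$.

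> **Algorithm 3** ($\epsilon$-node-private release of $p_G$)
>
> Input: parameters $\epsilon,D,n$, and a graph $G$.
>
> 1. Let $y$ be the output of Algorithm 1 for $f_D$.
> 2. **Return** $\hat p=y/n$, extended by zeros.

**Theorem 5.1.** *Algorithm 3 is $\epsilon$-node-private. If $G$ satisfies $\alpha$-decay, then with probability at least $1-1/n$,*

$$\|\hat p-p_G\|=O\!\left(\frac{DM\ln n}{\epsilon n}+\frac{D^2\ln^2n}{\epsilon^2n}+\frac{(M/D)^\alpha}{n}\right).\tag{1}$$

*In particular,*

$$\|\hat p-p_G\|=O\!\left(\frac{\bar d^\alpha\ln n}{\epsilon^2D^{\alpha-2}}+\frac{D^3}{\epsilon^2n}\right).\tag{2}$$

*Proof.* Privacy follows from Theorem 3.1. By that theorem and Lemma 2.1, the first $D$ coordinates contribute error $O(K(M+K)/n)$. The remaining ones contribute $P_G(D)\le(\bar d/D)^\alpha=(M/D)^\alpha/n$. This proves (1).

Put $x=(M/D)^\alpha$. Then $M\le D(1+x)$, so (1) is $O\bigl(D^2(x\ln n+\ln^2n)/(\epsilon^2n)\bigr)$. Since $D^\alpha x=\bar d^\alpha n=\Omega(n)$, we have $D+x=\Omega(n^{1/(\alpha+1)})$, and so $\ln^2n=O(D+x)$. This gives (2). ∎

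Bound (2) is the guarantee of Theorem 6.1 of KNRS, without its factor $\ln D$ and its restrictions on $D$. It remains to choose $D$ privately.

**Corollary 5.1 (Degree Distribution).** *There is an $\epsilon$-node-private algorithm that takes $\alpha>1$, $\epsilon$ and $G$, and runs in time $O(n+m)$. If $G$ satisfies $\alpha$-decay, this time is $O(m)$, and with probability at least $1-2/n\ge1/2$,*

$$\|\hat p-p_G\|=O(\rho),\qquad\text{where}\quad\rho=\frac{M^{2\alpha/(\alpha+1)}\ln^2n}{\epsilon^2n}\le\frac{\bar d^{\,3\alpha/(\alpha+1)}\ln^2n}{\epsilon^2\,n^{(\alpha-2)/(\alpha+1)}} .$$

*Proof.* Estimate the edge count by Algorithm 1 with parameter $\epsilon/2$, obtaining $\hat m$. Let $\hat M=\max\{1,\,2\hat m\,n^{1/\alpha-1}\}$. Run Algorithm 3 with parameter $\epsilon/2$ and $D=\lceil\hat M^{(\alpha-1)/(\alpha+1)}\rceil$. If $\|\hat p\|>2$, replace $\hat p$ by $0$. This replacement never increases the error, and it caps the error at $3$.

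Privacy follows by composition. The time is $O(n+m)$ by Theorem 3.1, since $D>n$ implies $K>n$ and the output is then zero. Under decay, $n=O(m)$ by Lemma 2.1.

With probability at least $1-2/n$, both runs meet their error bounds. Then $|\hat m-m|=O(M\ln^2n/\epsilon^2)=O(\rho n)=O(\rho m)$. Hence there is a constant $\rho_0>0$ such that $\rho\le\rho_0$ implies $|\hat m-m|\le m/2$. In that case $D=\Theta(M^{(\alpha-1)/(\alpha+1)})$. Each of $DM$, $D^2$ and $(M/D)^\alpha$ is then $O(M^{2\alpha/(\alpha+1)})$, so (1) is $O(\rho)$. If $\rho>\rho_0$, the error is at most $3=O(\rho)$.

The upper bound on $\rho$ follows from $M^{2\alpha/(\alpha+1)}\le M^{3\alpha/(\alpha+1)}$. ∎

That upper bound is the guarantee of Corollary 6.2 of KNRS.

## A Comparison to Earlier Proofs

The proof above has one combinatorial step, Lemma 3.1, and imports only composition and the Laplace mechanism. The earlier routes we know require the following.

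- **Lipschitz extensions.** The shortest earlier route to all three results uses two constructions. Edges and degrees use the greedy projection of [5], analyzed by following alternating paths through two executions. Subgraphs use the linear program of [1], with a polynomial-time solver. Each construction needs its own sensitivity proof, a degree threshold, and a bound on the bias at that threshold. Lemma 2.1 would shorten the bias estimates, but the constructions and thresholds would remain. Here one construction serves every statistic, and the counting algorithms take no threshold and need no bias estimate.
- **Smooth sensitivity.** The generic reduction of [1] bounds the local sensitivity of truncation at every distance from the input, and then invokes the noise calibration theorem of [18]. For degree distributions it also averages over a random cutoff. Lemma 3.1 concerns a single pair of neighbors, and does not need to control how many nodes lie near a cutoff.
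- **Shifted inverse.** The mechanism of [7] also has a short privacy proof. It requires a monotone real statistic and optimizes over sets of deleted nodes, which is inefficient in general unless the optimization is relaxed. Our radii are read off the degree sequence, and $f$ may be vector-valued and nonmonotone.
- **Stable projections.** The reductions of [13, 14, 15] combine a stability analysis with, respectively, a private safety test, a private threshold search, and a concurrent composition theorem. As stated, they do not give pure privacy.

These methods also provide things that ours does not. A projection can feed an arbitrary downstream algorithm, and a Lipschitz extension can trade bias for noise at a threshold far below the maximum degree. We have reproved the release guarantees of KNRS, and not their intermediate results on flows, linear programs and smooth bounds.
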